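\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Polynomial Gaps for Convex Polynomial Constraints]
{Convex Polynomial Constraints of Fixed Degree Can Be
Polynomially Far from All Small Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An SOS-convex constraint of fixed degree has an exact semidefinite
reformulation of polynomial size. We show that for convex constraints
even a very coarse reformulation may not exist.
There are constants $d$ and $\delta>0$ and, for all large $n$,
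a convex form of degree $d$ in $n$ variables whose unit ball
cannot be approximated within the factor $n^\delta$
by any spectrahedral shadow of size less than $\exp(n^\delta)$.
Hence some distributionally robust problems with one concave polynomial
robust constraint can be solved to any accuracy in polynomial time,
while every semidefinite relaxation below that size has a polynomially large gap.
The proof combines a Jensen inequality for small semidefinite
relaxations with a form that is convex by a sampling argument.
\end{abstract}

\maketitle

\section{Introduction}

In distributionally robust optimization (DRO), a decision $x\in\re^n$
has to satisfy a constraint in expectation for all laws
of a random vector $\xi$ in an ambiguity set $\mc{M}$.
With a linear objective, the problem reads
\begin{equation}\label{eq:dro}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & a^Tx\\
\st & \inf\limits_{\mu\in\mc{M}}\E_{\mu}[h(x,\xi)]\ge 0 .
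\end{array}\right.
\end{equation}
Let $h$ be a polynomial and let $\mc{M}$ be given by moment conditions.
Nie and Zhong \cite{NZ} replace the monomials in $x$ by pseudo-moments.
The resulting conic relaxation is tight when each $\E_\mu[h(x,\xi)]$
is SOS-concave, by Lasserre's version of Jensen's inequality \cite{Las}.
For concave constraints that are not SOS-concave, they identify
semidefinite representation as the difficulty \cite[Section~6]{NZ}.
They also mention a possible remedy, which is to approximate by
SOS-convex polynomials of higher degree.

This leads to a quantitative question.
\emph{Does every convex polynomial constraint of fixed degree have
a small semidefinite relaxation that is at least roughly correct?}
There are reasons to expect so.
Convex polynomials can be minimized in polynomial time \cite{SSW}.
Compact convex semialgebraic sets with smooth, positively curved boundary
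have exact semidefinite representations of some size \cite{HN,Sch}.
Every norm is within the factor $e(1+n/t)$ of the $t$th root of
an SOS-convex form of even degree $t$ \cite[Theorem~3.1]{AKH}.
The known convex polynomials that are not SOS-convex \cite{AP}
only rule out one particular certificate.

The available lower bounds do not settle the question.
The bound by algebraic degree \cite{FS} is at most polynomial in $n$ here.
Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial bounds
for NP-hard problems, and exponential bounds for their approximations
were obtained recently \cite{KL,BI}.
Exact lifts of the perfect matching polytope also have
exponential size \cite{OAI}. That problem is tractable, but
the matching polytope is within the factor $3/2$ of a small linear program.

\subsection*{Contributions}

We answer the question negatively.
A \emph{spectrahedral shadow of size $r$} is a set
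\begin{equation}\label{eq:shadow}
\mc{R}=\{x\in\re^n:\ L(x,y)\succeq 0\ \text{for some } y\},
\end{equation}
where $L$ is an affine function whose values are real symmetric
$r\times r$ matrices. The number of variables $y$ and
the coefficients of $L$ are unrestricted.

\begin{theorem}\label{thm:main}
There exist an even integer $d$ and a constant $\delta>0$ with the following
property. For every sufficiently large $n$, there is a form
$f\in\mathbb{Q}[x_1,\ldots,x_n]$ of degree $d$, with $\nabla^2f(x)\succ0$ for
all $x\ne0$, such that every spectrahedral shadow $\mc{R}$ with
\[
\mc{B}\subseteq\mc{R}\subseteq n^{\delta}\mc{B},
\qquad \mc{B}\coloneqq\{x\in\re^n:f(x)\le1\},
\]
has size at least $\exp(n^\delta)$.
\end{theorem}

The set $\mc{B}$ is the unit ball of the norm $f^{1/d}$.
By John's theorem it is within the factor $\sqrt n$ of an ellipsoid,
so a polynomial gap is the largest kind possible.
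It is itself a spectrahedral shadow by \cite{HN,Sch}, so the obstruction
is one of size only.

The idea is as follows. We construct a binary linear code with many
short parity checks, and a form $P$ that tests them.
It is of constant order on codewords and polynomially small on
random sign vectors. The checks come from linear relations among
random labels. We prove that no vector can exploit the sparsity of
these relations, and this makes $P$ convex up to a polynomially small error.
A pseudo-distribution can exploit it: it keeps half of the coordinates
of a codeword without completing any check of moderate length.
As a result, every norm with a small semidefinite description is, on average,
nearly as small on codewords as on random sign vectors.

The paper contains three results.
\begin{itemize}
\item An averaged Jensen inequality for pseudo-moments holds for every norm
that has a small semidefinite approximation (Theorem~\ref{thm:jensen}).
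\item A convex form of fixed degree violates this inequality by a
polynomial factor (Theorem~\ref{thm:convex} and Lemma~\ref{lem:pseudo}).
\item Small semidefinite relaxations and restrictions of convex polynomial
DRO can have polynomial gaps. Approximation by SOS-convex polynomials
can require degree $n^{\Omega(1)}$, even for a polynomial factor
(Corollaries~\ref{cor:dro} and \ref{cor:sos}).
\end{itemize}

Section~\ref{sc:prelim} collects standard tools.
Section~\ref{sc:jensen} proves the Jensen inequality, and
Section~\ref{sc:form} constructs the form.
The lower bound and its consequences are in Section~\ref{sc:gap}.
Section~\ref{sc:con} discusses what remains open.

\section{Preliminaries}\label{sc:prelim}

\subsection*{Notation}
We write $[n]=\{1,\ldots,n\}$.
The Euclidean norm of a vector and the Frobenius norm of a matrix
are denoted by $\|\cdot\|$, and $|x|$ is the largest absolute value of an entry of $x$.
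The entrywise product is $x\circ y$.
The sum of sets means their symmetric difference.
The letter $C$ denotes positive absolute constants, which may change from line to line.

Throughout, $u$ is uniform on the cube $\{-1,1\}^n$ and $u^S=\prod_{i\in S}u_i$.
Functions on the cube are identified with multilinear polynomials.
For a scalar or matrix function $F$, put $\|F\|_s=(\E\|F(u)\|^s)^{1/s}$.
The noise operator is defined by $T_zu^S=e^{-z|S|}u^S$ for $z\in\mathbb{C}$.
For real $t\ge0$ we have $T_tF(u)=\E_\sigma F(u\circ\sigma)$,
where the $\sigma_i$ are independent signs of mean $e^{-t}$.

We use three classical inequalities.
Hypercontractivity \cite[Chapter~9]{OD} gives $\|T_1F\|_2\le\|F\|_{4/3}$
for real $F$. Kahane's inequality \cite[Chapter~4]{LT} states that,
for each norm $\nu$ on $\re^n$ and each $s\ge1$,
\begin{equation}\label{eq:kahane}
(\E\,\nu(u)^s)^{1/s}\le C\sqrt s\;\E\,\nu(u).
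\end{equation}
Finally, let $X_1,\ldots,X_s$ be independent copies of $X$, and let $\mc{F}$
be a finite set of functions bounded in absolute value by a function $H$.
Symmetrization and the maximal inequality for subgaussian variables \cite{BLM} give
\begin{equation}\label{eq:max}
\E\max_{F\in\mc{F}}\Big|\frac1s\sum_{j=1}^sF(X_j)-\E F(X)\Big|
\le C\sqrt{\frac{\log(2|\mc{F}|)\,\E H(X)^2}{s}} .
\end{equation}

A \emph{pseudo-expectation of order $\ell$} is a linear functional $\Lambda$
on the polynomials of degree at most $2\ell$ on the cube such that
$\Lambda(1)=1$ and $\Lambda(F^2)\ge0$ whenever $\deg F\le\ell$.
It acts entrywise on vectors and matrices.
A \emph{pseudo-decomposition of order $\ell$} is a family $\Lambda_\omega$
of such functionals, indexed by a finite probability space, with
\[
\E_\omega\Lambda_\omega(F)=\E F(u)\qquad\text{whenever }\deg F\le2\ell.
\]
Since $\Lambda_\omega(F)^2\le\Lambda_\omega(F^2)$, it satisfies
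\begin{equation}\label{eq:contract}
\E_\omega\|\Lambda_\omega(F)\|^2\le\|F\|_2^2\qquad\text{whenever }\deg F\le\ell.
\end{equation}

The next lemma combines the factorization theorem \cite{GPT}
with a rescaling as in \cite{BDP}.

\begin{lemma}\label{lem:factor}
Let $\mc{R}$ be a spectrahedral shadow of size $r$, and let
$X:\{-1,1\}^n\to\mc{R}$. Let $\lambda_\omega$ be affine functions with
$0\le\lambda_\omega\le2$ on $\mc{R}$. Then there are psd matrices
$A(u),B_\omega$ of size at most $r+1$ such that
\[
\lambda_\omega(X(u))=\tr(A(u)B_\omega),\qquad
\tr A(u)\le1,\qquad \tr B_\omega\le2(r+1).
\]
\end{lemma}
\begin{proof}
Let $Z=\{(x,y):L(x,y)\succeq0\}$. The kernel of $L$ at a relative interior
point of $Z$ is annihilated by $L$ on the whole affine hull of $Z$.
Compress $L$ to the orthogonal complement of this kernel and append
a diagonal entry $1$. The new pencil $L'$ defines $Z$ within its affine hull
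and is strictly feasible there. By strong duality,
$\lambda_\omega=\tr(B_\omega L')$ on $Z$ for some $B_\omega\succeq0$.
Let $A(u)$ be the value of $L'$ at a point of $Z$ above $X(u)$.

Compress all matrices to the sum of the ranges of the $A(u)$.
Let $\bar A$ maximize the determinant on the convex hull of the $A(u)$.
After a congruence, and the inverse congruence on the $B_\omega$,
we may assume $\bar A=I$. Optimality gives $\tr A(u)\le r+1$,
and $\tr B_\omega=\tr(\bar AB_\omega)\le2$. Now rescale by $r+1$.
\end{proof}

\section{Jensen's inequality for small relaxations}\label{sc:jensen}

\subsection{SOS approximation of psd matrix functions}

After smoothing, a psd matrix function on the cube is close to an SOS
matrix of low degree. Smoothing is used for lower bounds in \cite{KL,BI},
and Lemma~\ref{lem:sos} is a version of \cite[Theorem~3.4]{BI},
with the same plan of proof. We prove it in the form that we need.
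The first lemma is an estimate of the type in \cite[Section~5]{MN}.

\begin{lemma}\label{lem:L4}
Let $F:\{-1,1\}^n\to[-1,1]$ and $0<s\le1$. For each $\ell$, there is
a polynomial $Q$ of degree at most $\ell$ with
$\|T_sF-Q\|_4\le e^{-\ell s^2/4}$.
\end{lemma}
\begin{proof}
First, $T_z$ is a contraction on complex $L_4$ when $|\arg z|\le\pi/4$.
To see this, write $T_z=e^{-z\mc{N}}$. For a complex function $\Phi$,
the number $\E[\mc{N}\Phi\cdot|\Phi|^2\bar\Phi]$ is a nonnegative combination
of terms
\[
(a-b)\overline{(|a|^2a-|b|^2b)}
=\int_0^1\big(2|y_t|^2|a-b|^2+\bar y_t^{\,2}(a-b)^2\big)\,dt,
\quad y_t=b+t(a-b),
\]
where $a,b$ are the values of $\Phi$ at adjacent vertices.
These terms have argument in $[-\pi/6,\pi/6]$.
Hence $\|T_z\Phi\|_4^4$ is nonincreasing along each ray of the sector.

By duality, it suffices to bound $\varphi(s)$, where
$\varphi(z)=\E[H\cdot T_zF]$, the real function $H$ is orthogonal
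to all polynomials of degree at most $\ell$, and $\|H\|_{4/3}\le1$.
We have $|\varphi|\le1$ on the sector. For $\operatorname{Re}z=2$,
hypercontractivity gives
$|\varphi(z)|\le\|T_zH\|_2\le e^{-\ell}\|T_1H\|_2\le e^{-\ell}$.
So $|\varphi(z)e^{\ell z^2/4}|\le1$ on the boundary of the triangle
$\{|\arg z|\le\pi/4,\ \operatorname{Re}z\le2\}$.
The maximum principle gives the same bound at $z=s$.
\end{proof}

\begin{lemma}\label{lem:sos}
Let $A$ be a function on the cube whose values are $r\times r$ psd matrices
of trace at most $1$, and let $0<\epsilon\le1/2$.
There is a finite sum $\Sigma=\sum_jQ_jQ_j^T$, with matrix polynomials $Q_j$
of degree at most $C\log^5(r/\epsilon)$, such that $\|T_1A-\Sigma\|_2\le\epsilon$.
\end{lemma}
\begin{proof}
Put $\Ent(A)=\E\tr(A\log A)$. If $m=\E\tr A$, then
$m\log(m/r)\le\Ent(A)\le0$. For $s>0$ and $\Psi=T_s(A^{1/2})$, we claim that
\begin{equation}\label{eq:entropy}
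T_sA-\Psi^2\succeq0,\qquad m-\|\Psi\|_2^2\le\Ent(A)-\Ent(T_sA).
\end{equation}
Let $u'$ be a noisy copy of $u$, so that $\E[F(u')\mid u]=T_sF(u)$.
Then $T_sA-\Psi^2$ is the conditional mean of $(A(u')^{1/2}-\Psi(u))^2$,
which proves the first claim.
The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and
spectral decomposition give
\[
\tr(A'\log A'-A'\log B-A'+B)\ge\|(A')^{1/2}-B^{1/2}\|^2
\]
for psd $A',B$, provided that the range of $B$ contains that of $A'$.
Take $A'=A(u')$ and $B=T_sA(u)$, and average.
The left side becomes $\Ent(A)-\Ent(T_sA)$.
A conditional mean minimizes the mean square error, so the right side is
at least $\E\|A(u')^{1/2}-\Psi(u)\|^2=m-\|\Psi\|_2^2$.
This proves \eqref{eq:entropy}.

Let $s=1/J$ for an integer $J$, and let $A_0=A$.
Given $A_j$, put $m_j=\E\tr A_j$ and $\Psi_j=T_s(A_j^{1/2})$.
Call step $j$ \emph{good} if $\|\Psi_j\|_2^2\ge m_j/2$.
Set $A_{j+1}=T_sA_j-\Psi_j^2$ at a good step and $A_{j+1}=T_sA_j$ otherwise.
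All $A_j$ are psd with trace at most $1$.
A good step gives $m_{j+1}\le m_j/2$. Any other step preserves $m_j$
and lowers the entropy by more than $m_j/2$.
So at most $2\log(r/m_j)$ such steps occur in a row.
Therefore some $J\le C\log^2(r/\epsilon)$ ensures
$\|A_J\|_2^2\le m_J\le\epsilon^2/4$, and
\[
T_1A=A_J+\sum_{j<J\text{ good}}T_{1-(j+1)s}(\Psi_j^2).
\]
Apply Lemma~\ref{lem:L4} to the entries of $A_j^{1/2}$.
It gives $Q_j$ of degree at most $CJ^2\log(rJ/\epsilon)$
with $\|\Psi_j-Q_j\|_4\le\epsilon/(6J)$.
Since $\|\Psi_j(u)\|\le1$, we get $\|\Psi_j^2-Q_jQ_j^T\|_2\le\epsilon/(2J)$.
Finally, $T_t$ is a contraction on $L_2$, and $T_t(Q_jQ_j^T)$ is an average
of the squares $Q_j(u\circ\sigma)Q_j(u\circ\sigma)^T$.
\end{proof}

\subsection{The averaged inequality}

\begin{theorem}\label{thm:jensen}
Let $n\ge2$, and let $\nu$ be a norm on $\re^n$ with unit ball $\mc{B}$.
Suppose $\mc{B}\subseteq\mc{R}\subseteq\beta\mc{B}$ for a spectrahedral shadow
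$\mc{R}$ of size $r$. Then every pseudo-decomposition of order
$\ell\ge C\log^5(r+1)$ satisfies
\[
\E_\omega\,\nu(\Lambda_\omega(u))\le C\beta\sqrt{\log n}\;\E\,\nu(u).
\]
\end{theorem}
\begin{proof}
Let $\bar\nu=\E\,\nu(u)$. By \eqref{eq:kahane} with $s=2\log n$,
there is $\tau\le C\bar\nu\sqrt{\log n}$ such that $\nu(u)>\tau$
has probability at most $n^{-2}$.
Let $Y(u)=u$ on this event and $Y(u)=0$ otherwise.
Then $X=(u-Y)/\tau$ takes values in $\mc{R}$.
Choose linear functionals $\lambda_\omega$ of dual norm $1$ with
$\lambda_\omega(\Lambda_\omega(u))=\nu(\Lambda_\omega(u))$.
Lemma~\ref{lem:factor} gives
\[
1-\lambda_\omega(X(u))/\beta=\tr(A(u)B_\omega).
\]
By Lemma~\ref{lem:sos}, $T_1A=\Sigma+E$, where $\Sigma$ is an SOS matrix
of degree at most $\ell$ and $\|E\|_2\le1/(2r+2)$.
Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $\ell$.
Apply $\Lambda_\omega\Pi T_1$ to the last identity.
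Since $\Lambda_\omega(\tr(\Sigma B_\omega))\ge0$, we obtain
\[
1-\lambda_\omega(\Lambda_\omega\Pi T_1X)/\beta
\ge-2(r+1)\|\Lambda_\omega\Pi E\|.
\]
By \eqref{eq:contract}, it follows that
$\E_\omega\lambda_\omega(\Lambda_\omega\Pi T_1X)\le2\beta$.

Again by \eqref{eq:contract},
$\E_\omega|\Lambda_\omega\Pi T_1Y_i|\le\|Y_i\|_2\le1/n$ for each $i$.
The $i$th unit vector equals $\E[u_iu]$, so its norm is at most $\bar\nu$.
Hence $\E_\omega\nu(\Lambda_\omega\Pi T_1Y)\le\bar\nu$.
As $u=\tau X+Y$ and $T_1u=u/e$, we conclude that
$\E_\omega\nu(\Lambda_\omega(u))\le e(2\beta\tau+\bar\nu)$.
\end{proof}

\section{A convex form from a random code}\label{sc:form}

\subsection{The random data}

Fix the constants
\[
k=36,\qquad g=10^7,\qquad p=112(g+1),\qquad d_0=kp,\qquad d=420\,d_0 .
\]
They are chosen for convenience. For a power of two $q$, put
\[
M=q^{100000},\qquad N=q^{37}.
\]
Given $n$, take the largest $q$ with $MN\le n$. Then $n\le CMN$.
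All statements below are for large $n$, and $o(1)$ refers to $n\to\infty$.

Consider an array with $N$ rows and $M$ columns.
Let $G$ and $\Gamma$ be vector spaces over $\mathbb{F}_2$ with
\[
|G|=M^{30},\qquad |\Gamma|=N^{g+1}\le q^{p/3}.
\]
Their characters take the values $\pm1$.
Fix \emph{row labels} $\theta_1,\ldots,\theta_N\in\Gamma$ such that
no nonempty set of at most $g$ rows has label sum zero, and such that
$|\sum_i\chi(\theta_i)|\le N^{2/3}$ for all nontrivial characters $\chi$ of $\Gamma$.
Independent uniform labels have both properties with probability $1-o(1)$,
by a union bound and Hoeffding's inequality.

Each column $z\in[M]$ gets a uniform \emph{label} $a_z\in G$ and a set
$I_z\subseteq[N]$ that contains each row with probability $1/q$.
All these choices are independent. We identify
\[
\Omega=\{(i,z): z\in[M],\ i\in I_z\}
\]
with a subset of $[n]$. For $x\in\re^n$, the column $x_z\in\re^N$
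has entries $x_{(i,z)}$ for $i\in I_z$ and zero elsewhere.

A \emph{short relation} is a nonempty set of at most $38$ columns
whose labels sum to zero. A set $I\subseteq[N]$ is \emph{regular} if
$q/2\le|I|\le2q$ and $|\sum_{i\in I}\chi(\theta_i)|\le q^{2/3}$
for all nontrivial $\chi$. Define $W:G^k\to\{0,|G|\}$ to be $|G|$ exactly
when its arguments are distinct and have sum zero.

\begin{lemma}\label{lem:random}
The intersection of $k$ independent sets $I_z$ is regular with probability
at least $1-\exp(-q^{1/4})$. Moreover, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $I_{z_1}\cap\cdots\cap I_{z_k}$ is regular for all distinct $z_1,\ldots,z_k$.
\item[(b)] For all $z_1\ne z_2$,
\[
\tfrac12\le M^{2-k}\sum_{z_3,\ldots,z_k}W(a_{z_1},\ldots,a_{z_k})\le2 .
\]
\item[(c)] The sum of any $j\le M^{1/100}$ distinct short relations
has at least $20j$ elements.
\item[(d)] Let $S\subseteq\Omega$ with $0<|S|\le q^{1/200}$.
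If each nonempty column of $S$ has more than $g$ elements,
then some nonempty row of $S$ has at most $38$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
The intersection contains each row independently with probability $q^{-36}$.
Its size has mean $q$, and each nontrivial character sum has mean at most $1$
in absolute value. All variances are at most $q$.
Bernstein's inequality and a union bound give the first claim and (a).

(b) With probability $1-o(1)$, all column labels are distinct.
For distinct nonempty sets of columns, the events that their label sums
vanish are pairwise independent and have probability $M^{-30}$.
The number of such $k$-sets through $z_1,z_2$ therefore has mean
$\binom{M-2}{34}M^{-30}\ge M^4/C$ and variance at most its mean.
Apply Chebyshev's inequality and a union bound over the $M^2$ pairs.

(c) The number of $j$-tuples of nonempty sets of size at most $38$
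that cover at most $29j$ columns is at most
$M^{29j}(29j)^{38j}\le M^{29.5j}$.
If the sets are linearly independent over $\mathbb{F}_2$, they are all relations
with probability $M^{-30j}$. So, with probability $1-o(1)$, any
$j\le M^{1/100}$ independent short relations cover at least $29j$ columns.
At least $2\cdot29j-38j=20j$ of these are covered exactly once.
It remains to exclude dependent families. A minimal one has $j+1$ members
with $j\ge2$, and one member is the sum of $j$ independent ones.
That member would have at least $40$ elements, which is impossible.

(d) A counterexample of size $m$ meets at most $m/39$ rows and $m/g$ columns.
The expected number of counterexamples of size $m\le q^{1/200}$ is at most
\[
N^{m/39}M^{m/g}m^{2m}q^{-m}
\le q^{m(37/39+1/100+1/100-1)}\le q^{-m/40}.
\]
The sum over $m\ge1$ is $o(1)$.
\end{proof}

For $y\in\re^N$, put $\widehat y(\chi)=q^{-1}\sum_i\chi(\theta_i)y_i$.
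Define a seminorm by
\begin{equation}\label{eq:star}
\|y\|_*^p\coloneqq\sum_\chi\widehat y(\chi)^p
=\frac{|\Gamma|}{q^p}\sum_{\theta_{i_1}+\cdots+\theta_{i_p}=0}y_{i_1}\cdots y_{i_p}.
\end{equation}
The last expression has nonnegative coefficients. For the indicator vector
of a regular set, the middle one is at most $2^p+|\Gamma|q^{-p/3}\le3^p$. Hence
\begin{equation}\label{eq:starbound}
\|y\|_*\le3|y|\qquad\text{if $y$ is supported on a regular set.}
\end{equation}
Our test polynomial is the following form of degree $d_0$:
\begin{equation}\label{eq:P}
P(x)\coloneqq\frac1{M^k}\sum_{z_1,\ldots,z_k}
W(a_{z_1},\ldots,a_{z_k})\,\|x_{z_1}\circ\cdots\circ x_{z_k}\|_*^p .
\end{equation}

\subsection{A sampling lemma}

The terms of $P$ are not convex. We will see that an average like
\eqref{eq:P} is convex when it runs over all possible columns with their
probabilities, repetitions included. The next lemma transfers this to the
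$M$ sampled columns. Its proof uses subsampling to reduce the number of
test functions, an idea from \cite{AVKK,CG}.

Let $Z=G\times Z'$ be finite, and let $\pi$ be the product of
the uniform law on $G$ and a law on $Z'$. Let $\mc{A}$ be a finite set.
Elements of $Z\times\mc{A}$ are called \emph{states}, and the \emph{label}
of a state is its $G$-component.
We write $\langle K,\lambda\rangle$ for the integral of $K$ against $\lambda$.

\begin{lemma}\label{lem:sample}
Suppose $b\coloneqq\log(2|Z||\mc{A}|)\le M^{1/17}$.
Let $K$ be a symmetric function of $k$ states, bounded in absolute value
by $W$ evaluated at their labels. Let $K_{\min}$ be the minimum of
$\langle K,\kappa^{\otimes k}\rangle$ over all laws $\kappa$ on states with $Z$-marginal $\pi$.
Draw $\zeta_1,\ldots,\zeta_M$ independently from $\pi$.
With probability $1-o(1)$, for all $\alpha_1,\ldots,\alpha_M\in\mc{A}$,
the empirical law $\mu$ of the states $(\zeta_z,\alpha_z)$ satisfies
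\[
\langle K,\mu^{\otimes k}\rangle\ge K_{\min}-M^{-1/70}.
\]
\end{lemma}
\begin{proof}
Let $\hat\pi$ be the empirical law of the $\zeta_z$.

\emph{Step 1: reduction to one function.}
Fix the $\zeta_z$ and the $\alpha_z$. Among the laws with marginal $\pi$,
let $\kappa$ minimize
\[
\sum_{j=0}^{k-1}\frac{1}{k-j}
\langle K,\mu^{\otimes j}\otimes\kappa^{\otimes(k-j)}\rangle .
\]
Let $D_j$ be the function of one state obtained by integrating $j$ arguments
of $K$ against $\mu$ and $k-1-j$ arguments against $\kappa$. Put
\[
D=\frac1k\sum_{j=0}^{k-1}D_j,\qquad
\varphi(\zeta)=\min_{\alpha\in\mc{A}}D(\zeta,\alpha).
\]
The gradient of the minimized function is $kD$, so optimality gives
$\langle D,\kappa\rangle=\langle\varphi,\pi\rangle$. By telescoping,
\begin{equation}\label{eq:tele}
\langle K,\mu^{\otimes k}\rangle-\langle K,\kappa^{\otimes k}\rangle
=k\langle D,\mu-\kappa\rangle\ge k\langle\varphi,\hat\pi-\pi\rangle .
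\end{equation}

\emph{Step 2: subsampling.}
Let $s=\lceil M^{15/17}\rceil$, so that $s^{k-2}\ge|G|$.
In each $D_j$, replace the $k-1$ laws one at a time by empirical laws
of $s$ independent samples from them. Use new samples each time.
Call the resulting functions $D_j'$, and define $D',\varphi'$ accordingly.

A single replacement changes the value at $(\zeta,\alpha)$ by the difference
between a sample mean and its expectation. The function of the sampled state
$(\zeta',\alpha')$ that is being averaged is bounded by
\[
H(\zeta,\zeta')=\int W(a,a',a_3,\ldots,a_k).
\]
Here $a,a'$ are the labels of $\zeta,\zeta'$, and the integral is against
the $k-2$ laws that currently occupy the other arguments.
Let $\zeta$ be drawn from $\pi$ or from $\hat\pi$.
Let $\Xi$ be the sum, over both choices and all replacements, of
$\E[H^2\mid\zeta_1,\ldots,\zeta_M]$.
Only the marginals $\hat\pi,\pi$ of $\mu,\kappa$ enter this quantity,
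so $\Xi$ does not depend on the $\alpha_z$.
Apply \eqref{eq:max} to the family indexed by $\alpha$.
It shows that the samples can be chosen so that
\begin{equation}\label{eq:approx}
\langle|\varphi-\varphi'|,\pi+\hat\pi\rangle\le C\sqrt{b\,\Xi/s}.
\end{equation}
Also, $|D_j(\zeta,\alpha)|$ is at most the mean over $\zeta'$ of the function $H$
of its first replacement. Hence $\langle\varphi^2,\pi+\hat\pi\rangle\le\Xi$.

\emph{Step 3: $\E\,\Xi\le C$.}
Write $H^2$ as the mean of $W(a,a',U)\,W(a,a',U')$, where $U,U'$ are
two independent draws of the last $k-2$ labels.
Every label here belongs to a family of independent uniform elements of $G$,
namely the labels of the $\zeta_z$ and of the new draws from $\pi$.
Which members are used is independent of their values.
If a member is repeated within one factor, that factor is zero.
Otherwise the product has mean at most $1$ when $U,U'$ use different
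sets of members, and at most $|G|$ when they use the same set.
Given the members used by $U$, each entry of $U'$ uses one of them with
probability at most $1/s+k/M\le(k+1)/s$, independently of the other entries.
So $\E H^2\le1+|G|((k+1)/s)^{k-2}\le C$.

\emph{Step 4: conclusion.}
Let $t=M^{1/68}$, and truncate $\varphi,\varphi'$ to the interval $[-t,t]$.
This changes $\varphi$ by at most $\varphi^2/t$ and preserves \eqref{eq:approx}.
The truncated $\varphi'$ is determined by at most $k^2s$ states.
It thus lies in a class $\mc{F}$ with $\log|\mc{F}|\le k^2sb$
that does not depend on the $\zeta_z$. For all choices of the $\alpha_z$,
\[
|\langle\varphi,\hat\pi-\pi\rangle|\le
\frac{\Xi}{t}+C\sqrt{\frac{b\,\Xi}{s}}
+\max_{F\in\mc{F}}|\langle F,\hat\pi-\pi\rangle| .
\]
By Step~3 and \eqref{eq:max}, the right side has mean at most
\[
C\big(1/t+\sqrt{b/s}+t\sqrt{sb/M}\big)\le CM^{-1/68}.
\]
Markov's inequality and \eqref{eq:tele} finish the proof.
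\end{proof}

\subsection{Convexity}

\begin{prop}\label{prop:P}
With probability $1-o(1)$, properties (a)--(d) hold and, for all $x,v\in\re^n$,
\begin{gather}
0\le P(x)\le\frac CM\sum_z|x_z|^{d_0},\qquad \E P(u)\le\frac CM,\label{eq:Psize}\\
v^T\nabla^2P(x)v\ge-CM^{-1/210}\,|x|^{d_0-2}\,\frac{\|v\|^2}{M}.\label{eq:Phess}
\end{gather}
\end{prop}
\begin{proof}
The upper bound on $P(x)$ follows from (a), (b), \eqref{eq:starbound}
and the inequality of arithmetic and geometric means.
For distinct columns, $u_{z_1}\circ\cdots\circ u_{z_k}$ consists of independent
signs on a set of at most $2q$ rows. By Khintchine's inequality, the mean of
its $\|\cdot\|_*^p$ is at most $C|\Gamma|q^{-p/2}\le C/M$.
This proves \eqref{eq:Psize}.

For vectors $x_1,\ldots,x_k,v_1,\ldots,v_k\in\re^N$, let
$y,y',y''$ be the value and the first two derivatives at $t=0$ of
$(x_1+tv_1)\circ\cdots\circ(x_k+tv_k)$.
The second derivative of its $\|\cdot\|_*^p$ is
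\[
p(p-1)\sum_\chi\widehat y(\chi)^{p-2}\,\widehat{y'}(\chi)^2+p\gamma,
\qquad
\gamma\coloneqq\sum_\chi\widehat y(\chi)^{p-1}\,\widehat{y''}(\chi).
\]
The first sum is nonnegative. Hence $v^T\nabla^2P(x)v\ge p\,Q(x,v)$,
where $Q$ is the average \eqref{eq:P} with $\gamma$ in place of $\|\cdot\|_*^p$.
If $x_j,v_j$ are supported on sets whose intersection is regular and
all $|x_j|\le1$, then H\"older's inequality and \eqref{eq:starbound} give
\begin{equation}\label{eq:gamma}
|\gamma|\le3^p\sum_{j\ne l}|v_j||v_l|.
\end{equation}

We apply Lemma~\ref{lem:sample} with $\zeta_z=(a_z,I_z)$.
Let $\mc{A}$ consist of the pairs $(x,v)$ of vectors in $[-1,1]^N$ with entries
in $M^{-1}\mathbb{Z}$. In a state $(a,I,x,v)$, the entries of $x,v$
outside $I$ are read as zero. Then $b\le CN\log M\le M^{1/17}$, and
$\gamma$ is a symmetric function of $k$ states.
Let $W_0$ equal $|G|$ when the $k$ labels sum to zero, and zero otherwise.
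We claim that
\begin{equation}\label{eq:dense}
\langle W_0\gamma,\kappa^{\otimes k}\rangle\ge0
\qquad\text{for every law $\kappa$ on states.}
\end{equation}
Expand $\gamma$ as in \eqref{eq:star}. For a tuple of rows with
$\theta_{i_1}+\cdots+\theta_{i_p}=0$, define two functions of a state by
\[
F=x_{i_1}x_{i_2}\cdots x_{i_p},\qquad F'=v_{i_1}x_{i_2}\cdots x_{i_p}.
\]
The tuple contributes to $\gamma$ a positive multiple of the sum
of all products in which two states are evaluated by $F'$ and the other $k-2$ by $F$.
We have $W_0=\sum_\psi\psi(a_1)\cdots\psi(a_k)$, where $\psi$ runs over
the characters of $G$. So each such product contributes to \eqref{eq:dense}
a positive multiple of
\[
\sum_\psi\langle\psi F',\kappa\rangle^2\,\langle\psi F,\kappa\rangle^{k-2}.
\]
This is nonnegative because $k$ is even, and \eqref{eq:dense} follows.

Let $K=W\gamma$ when the $k$ row sets have a regular intersection, and $K=0$
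otherwise. By \eqref{eq:gamma}, $|K|\le CW$.
Under the probability law $W_0\,\pi^{\otimes k}$, the row sets are independent
and the labels are pairwise independent and uniform.
Since always $|\gamma|\le q^C$, \eqref{eq:dense} and Lemma~\ref{lem:random} give
\[
K_{\min}\ge-q^C\exp(-q^{1/4})-C/|G|\ge-1/M.
\]
Apply Lemma~\ref{lem:sample} to $K/C$. In view of (a), it gives
\begin{equation}\label{eq:Qbounded}
Q(x,v)\ge-CM^{-1/70}\qquad\text{whenever } |x|\le1,\ |v|\le1,
\end{equation}
first for vectors with entries in $M^{-1}\mathbb{Z}$.
By (a), (b) and \eqref{eq:starbound}, rounding the entries changes $Q$
by at most $C/M$. So \eqref{eq:Qbounded} holds in general.

Now let $|x|\le1$ and $\|v\|^2=M$. Put $t=M^{1/210}$.
Write $v=v'+v''$, where $v'$ keeps the columns with $|v_z|\le t$.
Then $M^{-1}\sum_z|v_z|\le1$ and $M^{-1}\sum_z|v''_z|\le1/t$.
Each term of $\gamma$ is bilinear in two different columns of $v$.
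Bounding these terms as in \eqref{eq:gamma} and using (b), we get
$|Q(x,v)-Q(x,v')|\le C/t$. Therefore
\[
Q(x,v)\ge-Ct^2M^{-1/70}-C/t\ge-CM^{-1/210}.
\]
Homogeneity in $x$ and in $v$ gives \eqref{eq:Phess}.
\end{proof}

Fix data for which Proposition~\ref{prop:P} holds, and define the form of degree $d$
\begin{equation}\label{eq:f}
f(x)\coloneqq P(x)^{420}+\frac{M^{-1/500}}{M^2}\sum_{i,j=1}^n(x_i^2+x_j^2)^{d/2}.
\end{equation}
Its coefficients are rational and have $O(\log n)$ bits.

\begin{theorem}\label{thm:convex}
The form $f$ is positive definite, $\nabla^2f(x)\succ0$ for all $x\ne0$, and
$\E f(u)\le CM^{-1/1000}$.
\end{theorem}
\begin{proof}
Positive definiteness is clear.
By homogeneity, assume $\sum_i|x_i|^{d-2}=M$.
Then $|x|^{d_0-2}\le M^{1/420}$, and $P(x)\le C$ by \eqref{eq:Psize}
and the power mean inequality. Since $P\ge0$, \eqref{eq:Phess} gives
\[
\nabla^2(P^{420})\succeq420\,P^{419}\,\nabla^2P\succeq-CM^{-1/420}\,I/M .
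\]
The second derivative of $(x_i^2+x_j^2)^{d/2}$ in a direction $v$ is at least
$|x_j|^{d-2}v_i^2$. So the Hessian of the second term of \eqref{eq:f}
is at least $M^{-1/500}I/M$. This dominates for large $M$.

On the cube $P\le C$, so $\E P(u)^{420}\le C/M$.
There the second term of \eqref{eq:f} is at most
$CM^{-1/500}N^2\le CM^{-1/1000}$.
\end{proof}

\section{Gaps of semidefinite relaxations}\label{sc:gap}

\subsection{A pseudo-decomposition}

Choose a character $\psi_i$ of $G$ for each row and a character $\chi_z$
of $\Gamma$ for each column, uniformly and independently.
The \emph{codeword} $c\in\re^n$ is given by
\[
c_{(i,z)}=\psi_i(a_z)\,\chi_z(\theta_i)\quad\text{for }(i,z)\in\Omega,
\]
and by zero outside $\Omega$.

\begin{lemma}\label{lem:pseudo}
Every codeword satisfies $P(c)\ge2^{-p}/3$. There is a pseudo-decomposition
$(\Lambda_c)$ of order $\ell=\lfloor q^{1/200}/2\rfloor$, indexed by the random
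codeword, such that $\Lambda_c(u)=c/2$.
\end{lemma}
\begin{proof}
Suppose $W(a_{z_1},\ldots,a_{z_k})\ne0$. The factors $\psi_i$ cancel in
$y=c_{z_1}\circ\cdots\circ c_{z_k}$. So $y_i=\chi(\theta_i)$ on a regular set
and $y_i=0$ elsewhere, where $\chi=\chi_{z_1}\cdots\chi_{z_k}$.
Thus $\widehat y(\chi)\ge1/2$, and (b) gives the first claim.

Next we use the construction of Grigoriev \cite{Gri} and Schoenebeck \cite{Scho}.
Take sign variables $w_1,\ldots,w_M$ and the equations $w^U=-1$,
one for each short relation $U$. For $S\subseteq[M]$ with $|S|\le2\ell$,
call $S$ \emph{derived} if it is the sum of $j\le\ell$ distinct short relations.
In that case put $\Lambda_0(w^S)=(-1)^j$. Otherwise put $\Lambda_0(w^S)=0$.
By (c), the family of relations is unique, so $\Lambda_0$ is well defined.
Also by (c), $\Lambda_0(w_z)=0$ for all $z$.

Suppose $S,S'$ are derived and $|S+S'|\le2\ell$. Then $S+S'$ is a sum of at most
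$2\ell$ distinct short relations, and (c) shows that their number is at most $\ell$. Hence
\begin{equation}\label{eq:mult}
\Lambda_0(w^{S+S'})=\Lambda_0(w^S)\Lambda_0(w^{S'}).
\end{equation}
So having a derived sum is an equivalence relation on the sets of size at most $\ell$.
The moment matrix of $\Lambda_0$ is block diagonal with respect to it.
On the class of $S_0$, its entries are
$\Lambda_0(w^{S+S_0})\Lambda_0(w^{S'+S_0})$, so each block is psd.
Thus $\Lambda_0$ is a pseudo-expectation of order $\ell$.
If a set $V$ of at most $2\ell$ columns contains a short relation $U$, then
\begin{equation}\label{eq:avoid}
\Lambda_0\Big(\prod_{z\in V}(1+w_z)\Big)=\sum_{S\subseteq V}\Lambda_0(w^S)=0,
\end{equation}
because the terms $S$ and $S+U$ cancel by \eqref{eq:mult}.

We keep the columns of $c$ with $w_z=1$ and randomize the other coordinates.
For $\sigma\in\{-1,1\}^n$, define the sign vector $\tilde u$ by
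\[
\tilde u_{(i,z)}=\frac{1+w_z}2\,c_{(i,z)}+\frac{1-w_z}2\,\sigma_{(i,z)}
\quad\text{on }\Omega,
\]
and by $\tilde u_j=\sigma_j$ outside $\Omega$.
Put $\Lambda_c(F)=\E_\sigma\Lambda_0(F(\tilde u))$ with $\sigma$ uniform.
Since $\tilde u$ is affine in $w$, this is a pseudo-expectation of order $\ell$,
and $\Lambda_c(u)=c/2$.

It remains to show that $\E_c\Lambda_c(u^S)=0$ for $0<|S|\le2\ell$.
This is clear if $S\not\subseteq\Omega$. Otherwise, let $V$ be the set of columns
that $S$ meets. Then
\[
\E_c\Lambda_c(u^S)=\E_c[c^S]\cdot\Lambda_0\Big(\prod_{z\in V}\frac{1+w_z}2\Big).
\]
The first factor is zero unless the column labels sum to zero
in each row of $S$ and the row labels sum to zero in each column of $S$.
In that case, each nonempty column of $S$ has more than $g$ elements.
By (d), some row of $S$ is a short relation.
Then the second factor is zero by \eqref{eq:avoid}.
\end{proof}

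\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ as in \eqref{eq:f}. By Theorem~\ref{thm:convex}, $\nu=f^{1/d}$ is a norm.
Since $n\le M^2$,
\[
\E\,\nu(u)\le(\E f(u))^{1/d}\le Cn^{-1/(2000d)}.
\]
By Lemma~\ref{lem:pseudo}, $\nu(\Lambda_c(u))\ge P(c)^{1/d_0}/2\ge1/C$
for every codeword. The order $\ell$ is at least a fixed positive power of $n$.
Choose $0<\delta<1/(2000d)$ so small that $n^{5\delta}=o(\ell)$.
If $\mc{B}\subseteq\mc{R}\subseteq n^\delta\mc{B}$ and $\mc{R}$ has size less than
$\exp(n^\delta)$, then Theorem~\ref{thm:jensen} applies and gives
\[
1\le Cn^{\delta-1/(2000d)}\sqrt{\log n}.
\]
This is false for large $n$.
\end{proof}

\subsection{Consequences for robust constraints}

In this subsection, $n,f,\mc{B},\delta$ are as in Theorem~\ref{thm:main}.
Consider \eqref{eq:dro} with a univariate $\xi$ and
\begin{equation}\label{eq:instance}
h(x,\xi)=1-2\xi f(x),\qquad
\mc{M}=\{\text{laws $\mu$ on }[0,1]:\ \E_\mu[\xi]\le1/2\}.
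\end{equation}
The polynomial $h$ is concave in $x$ for every $\xi\in[0,1]$, and the feasible set is $\mc{B}$.
This set lies between two balls whose radii are fixed powers of $n$,
so the ellipsoid method solves the problem to any accuracy in polynomial time.
Denote the optimal value by $\vartheta(a)$. It is negative for $a\ne0$.

\begin{cor}\label{cor:dro}
Let $\mc{R}$ be a spectrahedral shadow of size less than $\exp(n^\delta)$.
\begin{enumerate}
\item[(i)] If $\mc{R}$ contains the feasible set of \eqref{eq:instance}, then
$\inf_{\mc{R}}a^Tx<n^\delta\vartheta(a)$ for some $a\ne0$.
\item[(ii)] If $\mc{R}$ is contained in the feasible set, then
$\inf_{\mc{R}}a^Tx>2n^{-\delta}\vartheta(a)$ for some $a\ne0$.
\end{enumerate}
\end{cor}
\begin{proof}
If (i) fails, then $\mc{R}\subseteq n^\delta\mc{B}$ by separation.
If (ii) fails, then the closure of $\mc{R}$ contains $2n^{-\delta}\mc{B}$.
As $\mc{R}$ is convex, this gives $\mc{B}\subseteq n^\delta\mc{R}\subseteq n^\delta\mc{B}$.
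Both conclusions contradict Theorem~\ref{thm:main}.
\end{proof}

SOS-convex approximation does not help, even with additional variables.

\begin{cor}\label{cor:sos}
Let $\mc{R}\subseteq\re^n$ be a coordinate projection of
$\{\phi_1\le0,\ldots,\phi_m\le0\}\subseteq\re^{n'}$, where the $\phi_i$ are
SOS-convex of degree at most $2t$.
If $\mc{B}\subseteq\mc{R}\subseteq n^\delta\mc{B}$, then
\[
m+\binom{n'+t}{t}\ge\exp(n^\delta).
\]
In particular, if an SOS-convex form $F$ of degree $2t$ satisfies
$F^{1/(2t)}\le f^{1/d}\le n^\delta F^{1/(2t)}$, then $t\ge n^\delta/\log(n+2)$.
\end{cor}
\begin{proof}
Let $\Lambda$ be a linear functional on the polynomials of degree at most $2t$
on $\re^{n'}$, with $\Lambda(1)=1$ and a psd moment matrix.
Then $\phi(\Lambda(x))\le\Lambda(\phi)$ for every SOS-convex $\phi$
of degree at most $2t$ \cite{Las}.
So $\mc{R}$ is a projection of the set of such functionals
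with all $\Lambda(\phi_i)\le0$. This representation has size $m+\binom{n'+t}{t}$.
For the last claim, take $\mc{R}=\{F\le1\}$ and use $1+\binom{n+t}{t}\le(n+2)^t$.
\end{proof}

\section{Conclusions and discussions}\label{sc:con}

The SOS-convexity assumption in the tightness theorems of \cite{NZ}
cannot be weakened to convexity by changing the relaxation.
This remains true if one allows size $\exp(n^\delta)$, arbitrary
lifting variables, and a loss of $n^\delta$ in the optimal value.
The obstruction appears for one constraint of fixed degree
and a one-dimensional random variable.

The result has three limitations. First, the constants are poor:
$d$ is of order $10^{13}$, and $\delta$ is correspondingly small.
We do not know the least degree in which a polynomial gap occurs, or how close
its exponent can come to John's bound $1/2$.
Second, the form is random. It can be sampled in polynomial time and works
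with probability $1-o(1)$, but we give no deterministic construction.
Third, as is usual for extension complexity, the feasible set of the relaxation
may depend on the constraint in any way but not on the objective.

\end{document}
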